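\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\hspace*{0em}\hfill$\Box$\medskip}
\newcommand{\range}{\mbox{\normalfont\scshape Range}}
\newcommand{\roots}{\mbox{\normalfont\scshape Roots}}
\newcommand{\gcc}{\mbox{\normalfont\scshape Gcc}}
\newcommand{\opengcc}{\mbox{\normalfont\scshape OpenGcc}}
\newcommand{\assign}{\mbox{\normalfont\scshape Assign\&NValues}}
\newcommand{\sym}{\mbox{\normalfont\scshape SymAllDiff}}
\newcommand{\alt}{\mathrm{alt}}

\begin{document}

\title{How Many \range\ and \roots\ Constraints?\\
Tight Bounds for Specifying and Propagating\\
Four Global Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bessiere, Hebrard, Hnich, Kiziltan and Walsh gave a catalog of
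decompositions of global constraints into \range\ and \roots. Four of
its entries use a linear number of constraints. We determine, up to
constant factors, how far these can be shortened. Consider \gcc,
\opengcc\ or \assign\ on $n$ variables with $m\le n$ values. Any
decomposition into \range, \roots\ and constraints of bounded arity
that prunes as much as the catalog entry needs $\Omega(m)$
constraints, whatever auxiliary variables it uses. The proof is
topological. If we ask only for logical equivalence, the optimal size
is $\Theta(\min(m,\sqrt n))$ in the language of the catalog, where
\range\ and \roots\ are applied only to the argument sequences of the
global constraint and are linked by elementary constraints. For \sym,
the two answers are $\Theta(n)$ and $\Theta(\log n)$. None of the
bounds needs a complexity assumption.
\end{abstract}

\section{Introduction}

A constraint toolkit cannot offer a dedicated propagator for every
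global constraint. An attractive alternative is to offer a few general
patterns from which the others can be built. Bessiere et al.\
\cite{rr} proposed two such patterns, \range\ and \roots, which compute
the image and the preimage of a set under a sequence of variables. Their
catalog \cite[Section 6]{rr} shows how economical these can be. Most of
its entries use only a handful of constraints, however many variables
there are. There are four exceptions. The entries for \gcc, \opengcc,
\assign\ and \sym\ each post one \roots\ constraint per value.

In this paper, we ask whether these four entries need to be so long.
The answer depends on whether a shorter decomposition must keep the
pruning of the original, or only its solutions. Table~\ref{tab} gives
the optimal size in both cases.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
 & catalog & same pruning & same solutions\\ \hline
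\gcc     & $\Theta(m)$ & $\Theta(m)$ & $\Theta(\min(m,\sqrt n))$\\
\opengcc & $\Theta(m)$ & $\Theta(m)$ & $\Theta(\min(m,\sqrt n))$\\
\assign  & $\Theta(m)$ & $\Theta(m)$ & $\Theta(\min(m,\sqrt n))$\\
\sym     & $\Theta(n)$ & $\Theta(n)$ & $\Theta(\log n)$
\end{tabular}
\caption{\label{tab}Number of constraints needed for $n$ variables and
$m\le n$ values. The column ``same pruning'' allows \range\ and \roots\
on arbitrary sequences, and any constraints of bounded arity. The last
column is for \emph{plain} decompositions (Section~\ref{sec:back}),
which is the form that all the catalog entries take.}
\end{table}

We first show that all four entries are optimal, up to a constant
factor, for the pruning that they achieve. This holds even if the
auxiliary variables are linked to each other by arbitrary constraints,
and even if \roots\ is propagated completely, which is NP-hard
\cite{rr}. For the three counting constraints, one simple inference is
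responsible: removing a value from the remaining variables once it has
reached its capacity. We prove this with Tucker's lemma, the discrete
form of the Borsuk--Ulam theorem.

We then show that, as specifications, all four entries can be
shortened, and we give matching lower bounds. The three counting entries
are optimal among plain decompositions precisely when $m=O(\sqrt n)$.
When the counts in a \gcc\ are constants, we obtain the optimal plain size
of every individual instance. It is $\Theta(h)$, where $h$ is the
largest number such that $h$ values occur at least $h$ times each.

We know of no earlier lower bound on the number of \range\ and \roots\
constraints in a decomposition. The closest results concern clauses.
Bessiere, Katsirelos, Narodytska and Walsh \cite{bknw} used monotone
circuits to rule out polynomial CNF decompositions of the complete
propagators for {\sc AllDifferent} and \gcc. Ku\v{c}era, Savick\'y and
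Vorel \cite{ksv} gave a nearly tight bound on the number of clauses needed
to propagate the at-most-one constraint, and Krapivin, Przybocki and
Subercaseaux \cite{kps} give near-optimal encodings of cardinality
constraints. Bounds on clauses do not transfer to our setting, since
one \range\ constraint already solves a matching problem. Logics of
sets with cardinalities, images and preimages have also been studied,
with a view to deciding them \cite{ypk}.

Section~\ref{sec:back} fixes our notation, and Section~\ref{sec:four}
recalls the four entries. Section~\ref{sec:prop} proves the lower bounds
for propagation. Section~\ref{sec:spec} determines the shortest
specifications. We conclude in Section~\ref{sec:concl}.

\section{Formal background}
\label{sec:back}

We write $[n]$ for $\{1,\ldots,n\}$, and take logarithms to base 2. A
constraint satisfaction problem (CSP) has integer variables and set
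variables. A \emph{state} gives each integer variable $V$ a finite
domain $D(V)$, and each set variable $S$ bounds $lb(S)\subseteq ub(S)$.
Constants are treated as ground variables. We write $\sigma[V]$ for the
value of $V$ in a solution $\sigma$.

A \emph{support} of a constraint is a satisfying tuple that lies within
the state. A state is \emph{hybrid consistent} (HC) if, for every
constraint, each value of each of its integer variables occurs in a
support, and for each of its set variables $S$, each element of
$ub(S)\setminus lb(S)$ belongs to $S$ in some support and not in
another \cite{rr}. Every constraint must also have at least one support.
\emph{Propagation} computes the largest HC state contained in a given
state. If there is none, it fails, and we regard every value as removed.
Our lower bounds apply all the more to weaker propagators.

For a sequence $Z=[Z_1,\ldots,Z_q]$ of integer variables and
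$S\subseteq[q]$, let $Z(S)=\{Z_p\mid p\in S\}$ and
$Z^{-1}(T)=\{p\mid Z_p\in T\}$. The two \emph{patterns} are
\[
\range(Z,S,T)\ \text{ iff }\ T=Z(S),\qquad
\roots(Z,S,T)\ \text{ iff }\ S=Z^{-1}(T).
\]
Here $S$ and $T$ are distinct set variables, but $Z$ may repeat a
variable. A variable is \emph{selected} in a tuple of a pattern if it
occurs in $Z$ at some position belonging to $S$.

A \emph{decomposition} of a global constraint $C$ is a CSP on the
variables of $C$, with their domains, and on auxiliary variables, whose
solutions project exactly onto those of $C$. Its \emph{size} is its
number of constraints. One decomposition \emph{prunes as much as}
another if, after any restriction of the variables of $C$, propagation
on the first narrows these variables at least as far as propagation on
the second.

Each of our global constraints has a main sequence
$X=[X_1,\ldots,X_n]$. We call $X_i$ \emph{exposed} if it occurs in a
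constraint that is not a pattern. The \emph{interface size} of a CSP is
the number of patterns that contain some $X_i$, plus the number of
exposed $X_i$. If all constraints other than patterns have arity at most
$r$, the interface size is at most $r$ times the size. Constraints that
contain no $X_i$ do not count towards it at all.

A decomposition is \emph{plain} if every pattern is applied to one of the
argument sequences of $C$, whole and in its given order, and every other
constraint is of one of the following \emph{elementary} kinds:
\begin{itemize}
\item $S_1\subseteq S_2$, $S_1=S_2\cup S_3$, $S_1=S_2\cap S_3$ or
  $S_1=S_2\setminus S_3$;
\item $|S|=V$, $V\in S$, $V=\min(S)$ or $V=\max(S)$;
\item any relation on at most three integer variables.
\end{itemize}
Auxiliary variables and constants are unrestricted. Every entry in
\cite[Section 6]{rr} is plain once we name its subexpressions by
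auxiliary variables. We use nested expressions in the same way. For
instance, $|X(S)|=|S|$ stands for three constraints, and says that $X$
is injective on $S$.

\section{Four long entries in the catalog}
\label{sec:four}

In the first three constraints, $X_i\in[m]$ with $2\le m\le n$.

The constraint $\gcc(X,O)$, with $O=[O_1,\ldots,O_m]$ and
$O_j\in\{0,\ldots,n\}$, holds iff each value $j$ occurs $O_j$ times in
$X$. It generalises the constraint of R\'egin \cite{regin96}. Its
catalog entry is
\[
\forall j\in[m]\ .\ \roots(X,S_j,\{j\})\ \wedge\ |S_j|=O_j .
\]

The constraint $\opengcc(X,S,O)$ counts only the positions in a set
variable $S\subseteq[n]$. We take its entry to be the same, with
$|S_j\cap S|=O_j$.\footnote{The entry printed in \cite{rr} keeps
$|S_j|=O_j$ and adds $S=\bigcup_j S_j$, which forces $S=[n]$ when all
values are listed. Our lower bounds use only $S=[n]$, where the two
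versions agree.}

The constraint $\assign(X,Y,N)$, with $Y=[Y_1,\ldots,Y_n]$ and
$Y_i,N\in[n]$, holds iff $|\{Y_i\mid X_i=j\}|\le N$ for each $j$. Its
entry is
\[
\forall j\in[m]\ .\ \roots(X,S_j,\{j\})\ \wedge\ \range(Y,S_j,T_j)\
\wedge\ |T_j|\le N .
\]

Finally, $\sym(X)$, with $X_i\in[n]$, requires that $X_i=j$ iff $X_j=i$
\cite{regin99}. As in \cite{rr}, $X_i=i$ is permitted, so the solutions
are the involutions of $[n]$. Its entry is $\range(X,[n],[n])$ together
with
\[
\forall i\in[n]\ .\ \roots(X,S_i,\{i\})\ \wedge\ X_i\in S_i\ \wedge\
|S_i|=1 .
\]

An example shows how far apart specification and propagation can be.
Let $n\ge64$ and $t=4\lfloor n/16\rfloor$, so that $4t\le n\le5t$.
Suppose that each value may be used at most $t$ times. This is
specified by just nine \roots\ constraints:
\[
T_1\cup\cdots\cup T_9=[m]\ \ \wedge\ \ \forall a\in[9]\ .\
|X^{-1}(T_a)|\le t .
\]
To find the $T_a$, start from singletons and merge two groups of values
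whenever they are used at most $t$ times in total. At most nine groups
remain, since ten would be used more than $5t$ times. We will see that,
for $m\ge5$, pruning this same constraint as well as the catalog does
takes interface size $\Omega(m)$.

\section{Preserving propagation}
\label{sec:prop}

We first identify the ways in which a pattern can remove a value
(Section~\ref{sec:how}). We then show that a few patterns cannot account
for all the removals made by the counting entries
(Section~\ref{sec:count}) or by the entry for \sym\
(Section~\ref{sec:symprop}). Decompositions in this section need not be
plain.

\subsection{How a pattern removes a value}
\label{sec:how}

Let $\Sigma$ be a non-empty set of solutions of a CSP. Its \emph{hull}
is the smallest state containing them all. The hull is HC, as the
members of $\Sigma$ provide the supports. A constraint on $X_i$
\emph{refutes} $X_i=v$ on $\Sigma$ if it has no satisfying tuple in which
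$X_i=v$ and the other variables lie within the hull.

\begin{lemma}\label{lem:hull}
Suppose that a state contains $\Sigma$, that $v\in D(X_i)$ in this state,
and that propagation removes $v$ from $D(X_i)$. Then some constraint on
$X_i$ refutes $X_i=v$ on $\Sigma$.
\end{lemma}
\myproof
Otherwise, adding $v$ to the domain of $X_i$ in the hull gives an HC
state contained in the given one.
\myqed

Given $\Sigma$, $i$ and $v$, we call $X_\ell$ a \emph{substitute} if
$\ell\ne i$ and there is $\sigma\in\Sigma$ such that $\sigma[X_i]$ is in
the domain of $X_\ell$ in the hull, and $\sigma[X_\ell]$ is either
$\sigma[X_i]$ or $v$.

\begin{lemma}\label{lem:types}
If a pattern with set arguments $S$ and $T$ refutes $X_i=v$ on $\Sigma$,
then one of the following holds.
\begin{description}
\item[A.] In every solution in $\Sigma$, $X_i\in T$ and $v\notin T$.
\item[B.] The pattern is a \roots, and in every solution in $\Sigma$,
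  $X_i\notin T$ and $v\in T$.
\item[C.] The pattern is a \range, every solution in $\Sigma$ selects
  $X_i$, and no solution in $\Sigma$ selects a substitute.
\end{description}
\end{lemma}
\myproof
Consider a \roots\ constraint and any $\sigma,\tau\in\Sigma$. Suppose
that the statements $v\in\sigma[T]$ and $\tau[X_i]\in\tau[T]$ have the
same truth value. Modify $\sigma$ by setting $X_i$ to $v$ and making $S$
agree with $\tau[S]$ at the positions of $X_i$. This tuple satisfies the
pattern and contradicts the refutation. So the two statements differ for
all $\sigma$ and $\tau$, which gives A or B.

Now consider a \range\ constraint. If some $\sigma\in\Sigma$ does not
select $X_i$, we can simply set $X_i$ to $v$ in it. Thus $X_i$ is always
selected, and its value is always in $T$. If $v$ is never in $T$, we have
A. Otherwise $v\in ub(T)$ in the hull. Suppose that a substitute
$X_\ell$ is selected in some solution, so that it has a position
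$q\in ub(S)$. Take the solution $\sigma$ from the definition of a
substitute, and let $u=\sigma[X_i]$. Set $X_i$ to $v$ and $X_\ell$ to
$u$, and add $q$ to $S$. The old values of these two variables lie in
$\{u,v\}$, and $u\in\sigma[T]$, so the new image is
$\sigma[T]\cup\{v\}$. This lies within the bounds of $T$, which again
contradicts the refutation. Hence C holds.
\myqed

\subsection{Counting constraints}
\label{sec:count}

For $z\in\{+,-,0\}^t$, let $z^+$ and $z^-$ be the sets of positions
holding $+$ and $-$. We write $z\preceq y$ if $z^+\subseteq y^+$ and
$z^-\subseteq y^-$. We use Tucker's lemma in the following form
\cite{matousek}.

\begin{lemma}[Tucker]\label{lem:tucker}
Let $\lambda$ map the non-zero vectors of $\{+,-,0\}^t$ to
$\{\pm1,\ldots,\pm(t-1)\}$, with $\lambda(-z)=-\lambda(z)$. Then there
are non-zero $z\preceq y$ with $\lambda(z)=-\lambda(y)$.
\end{lemma}

Let $\alt(z)$ be the length of a longest subsequence of non-zero entries
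of $z$ that alternates in sign. The plan of the next proof comes from
Matou\v{s}ek's proof of Lov\'asz's theorem on Kneser graphs
\cite{matousek}, with labels based on $\alt$ as in \cite{meunier}.

\begin{theorem}\label{thm:tucker}
Let $s\ge1$ be an integer, $t=4s$ and $4t\le n\le mt$. Consider a CSP
containing variables $X_1,\ldots,X_n$ with domain $[m]$ such that:
\begin{enumerate}
\item every assignment to $X$ that uses each value at most $t$ times
  extends to a solution;
\item whenever exactly $t$ of the $X_i$ are set to a value $v$,
  propagation removes $v$ from all the others.
\end{enumerate}
Then its interface size is at least $\min(m/2,\,s)$.
\end{theorem}
\myproof
Suppose that the interface size $k$ satisfies $2k<m$ and $k<s$. Since
$n\le mt$, every partial assignment to $X$ that uses each value at most
$t$ times extends to a solution.

\emph{Colouring the removals.} Take a value $v$ and a set
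$F\subseteq[n]$ with $|F|=t$. Let $\Sigma(v,F)$ be the set of solutions in
which all variables indexed by $F$ take $v$. By Lemma~\ref{lem:hull},
for each $i\notin F$ some constraint refutes $X_i=v$ on $\Sigma(v,F)$.
Every $X_\ell$ with $\ell\notin F\cup\{i\}$ is a substitute, because
some solution in $\Sigma(v,F)$ has $X_\ell=X_i$. It follows that a
given \range\ constraint satisfies C for at most one $i\notin F$.

Call $i\notin F$ \emph{exceptional} for $(v,F)$ if $X_i$ is exposed or
some \range\ satisfies C for $i$. There are at most $k$ exceptional
indices. By Lemma~\ref{lem:types}, we can give every other $i\notin F$ a
\emph{colour} for $(v,F)$: a pattern on $X_i$, together with a case, A
or B, that it satisfies. We number the possible colours from 1 to at most
$2k$.

\emph{Colouring the sign vectors.} Choose disjoint sets
$Q_1,\ldots,Q_t\subseteq[n]$ of four indices each, and an index $q_a$ in
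each $Q_a$. Let $z\in\{+,-,0\}^t$ have $\alt(z)\ge2s$. Then $z^+$ and
$z^-$ both have at least $s$ elements. As $|z^+|\le t\le4|z^+|$, we can
fix a set $F(z)$ of size $t$ with
\[
\{q_a\mid a\in z^+\}\ \subseteq\ F(z)\ \subseteq\ \bigcup_{a\in z^+}Q_a .
\]
As $|z^-|>k$, for each value $v$ we can fix an index
$i(v,z)\in\{q_a\mid a\in z^-\}$ that is not exceptional for $(v,F(z))$.
We call its colour the colour of $v$ at $z$. Since $m>2k$, some colour
$c(z)$ is the colour of two different values at $z$.

\emph{Applying Tucker's lemma.} If the first non-zero entry of $z$ is
$+$, put
\[
\lambda(z)=
\begin{cases}
\alt(z) & \text{if } \alt(z)<2s,\\
2s-1+c(z) & \text{otherwise,}
\end{cases}
\]
and put $\lambda(-z)=-\lambda(z)$. All labels have absolute value at
most $2s-1+2k<t$. Lemma~\ref{lem:tucker} gives $z\preceq y$ with
$\lambda(z)=-\lambda(y)$. Negating both if necessary, we may assume that the
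first non-zero entry of $z$ is $+$ and that of $y$ is $-$. The latter entry
precedes all the non-zero entries of $z$, so $\alt(y)>\alt(z)$. The two
labels therefore come from the second case, and $c(z)=c(-y)$.

Choose a value $v$ that has this colour at $z$, and a value $w\ne v$
that has it at $-y$. Let $F=F(z)$, $G=F(-y)$ and $i=i(v,z)$. The sets
$F$ and $G$ are disjoint because $z^+\cap y^-=\emptyset$, and $i\in G$
because $z^-\subseteq y^-$. There is thus a solution $\sigma$ in both
$\Sigma(v,F)$ and $\Sigma(w,G)$, and it has $\sigma[X_i]=w$. Let $T$ be
the last argument of the pattern named by the colour. If the case is A,
then $\sigma\in\Sigma(v,F)$ gives $w=\sigma[X_i]\in\sigma[T]$, whilst
$\sigma\in\Sigma(w,G)$ gives $w\notin\sigma[T]$. If the case is B, both
conclusions are reversed. Either way we have a contradiction.
\myqed

\begin{corollary}\label{cor:count}
Let $n\ge64$ and $5\le m\le n$. A decomposition of \gcc, \opengcc\ or
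\assign\ that prunes as much as the catalog entry has interface size at
least $\min(m/2,\lfloor n/16\rfloor)$, which is $\Omega(m)$.
\end{corollary}
\myproof
Put $s=\lfloor n/16\rfloor$ and $t=4s$, so that $4t\le n\le5t\le mt$.
For \gcc, restrict every $O_j$ to $\{0,\ldots,t\}$. For \opengcc, also
set $S=[n]$. For \assign, set $Y_i=i$ for all $i$ and $N=t$. In each case,
the first condition of Theorem~\ref{thm:tucker} holds. If the variables
in a set $F$ of $t$ positions are set to $v$, the catalog entry infers
$F\subseteq S_v$, then $S_v=F$, and then removes $v$ from the other
variables. So the second condition holds too.
\myqed

\subsection{Symmetric all different}
\label{sec:symprop}

For \sym, the expensive inference is the channelling between $X_i=j$ and
$X_j=i$. A direct count suffices.

\begin{theorem}\label{thm:symprop}
For $n\ge2$, a decomposition of \sym\ that prunes as much as the catalog
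entry has interface size at least $n/3$.
\end{theorem}
\myproof
Let $i\ne j$. If we remove $i$ from $D(X_j)$, the catalog entry removes
$j$ from $ub(S_i)$ and then from $D(X_i)$. Let $\Sigma(i,j)$ be the set of
solutions of our decomposition with $X_j\ne i$, or equivalently with
$X_i\ne j$. By Lemma~\ref{lem:hull}, some constraint refutes $X_i=j$ on
$\Sigma(i,j)$. There are $n(n-1)$ pairs $(i,j)$, and each exposed $X_i$
accounts for $n-1$ of them. It remains to show that a pattern accounts
for at most $3(n-1)$.

Suppose that a pattern satisfies A for both $(i,j)$ and $(i',j')$,
where $i\ne i'$ and $j\ne j'$. Take a solution in which $X$ exchanges
$i$ and $j'$ and fixes everything else ($X$ is the identity if $i=j'$).
It has $X_i\ne j$ and $X_{i'}\ne j'$, so it belongs to both
$\Sigma(i,j)$ and $\Sigma(i',j')$. The first gives $j'\in T$ and the
second gives $j'\notin T$, which is impossible. Hence any two pairs
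satisfying A agree in a coordinate. They then all agree in the same
coordinate, so there are at most $n-1$ of them. The same argument
applies to B.

For the pair $(i,j)$, every $X_\ell$ with $\ell\notin\{i,j\}$ is a
substitute. Indeed, the transposition of $\ell$ and $j$ has $X_i=i$ and
$X_\ell=j$, and the transposition of $\ell$ and $i$ has $X_\ell=i$. Now
fix a solution in which $X$ is the identity. It lies in every
$\Sigma(i,j)$. If a \range\ satisfies C for $(i,j)$, this solution
selects $X_i$ and at most one other variable of $X$. So at most two
indices $i$, and at most $2(n-1)$ pairs, satisfy C. A \roots\ thus
accounts for at most $2(n-1)$ pairs, and a \range\ for at most $3(n-1)$.
\myqed

\section{Shortening the specifications}
\label{sec:spec}

We now drop the requirement on pruning. We begin with a lower bound for
plain decompositions, and then treat the entries in turn.

\subsection{A lower bound for plain decompositions}

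The proof pastes two solutions together, as is usual in communication
complexity \cite{kn}. Cardinality constraints restrict where we may
paste. We overcome this by pasting on a random set of positions and
using an estimate of Littlewood--Offord type \cite{erdos}.

\begin{lemma}\label{lem:paste}
The following holds for all $p$ above an absolute constant. Let $U$ be a
set of $2p$ values, and let $I\subseteq[n]\setminus U$ have $2p^2$
elements. Suppose that all the variables of a global constraint $C$, other
than the $X_i$ with $i\in I$, can be fixed so that:
\begin{enumerate}
\item no argument sequence has a value in $I$ at a position outside $I$;
\item each argument sequence other than $X$ either is $0$ at all its
  positions in $I$, or has the value $i$ at every position $i\in I$;
\item an assignment of values from $U$ to the remaining variables
  satisfies $C$ iff it uses each value of $U$ exactly $p$ times.
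\end{enumerate}
Then every plain decomposition of $C$ has size greater than $p/1000$.
\end{lemma}
\myproof
Suppose that the size is $k\le p/1000$. Put $\nu=2p^2$ and
$U_0=U\cup\{0\}$. We call a sequence of the second kind in condition~2 an
\emph{identity} sequence. Split $I$ into $p$ blocks of size $2p$, and
give each block its own two values of $U$. Consider the assignments in
which each block uses each of its two values $p$ times. There are
$\binom{2p}{p}^p=2^{\nu-o(\nu)}$ of them. Extend each to one solution of
the decomposition.

\emph{Signatures.} For each of these solutions, mark the following
numbers:
\begin{itemize}
\item for each \range\ and each $u\in T\cap U_0$, one position in $S$
  that holds $u$;
\item each $i$ such that $X_i$ occurs in an elementary constraint;
\item the value of $V$ in each constraint $V\in S$, $V=\min(S)$ or
  $V=\max(S)$.
\end{itemize}
Let $W$ be the set of marked elements of $I$. Then
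$|W|\le3pk\le0.0015\nu$. The \emph{signature} of the solution consists of
$W$, the set $T\cap U_0$ for each pattern, and the least and greatest
elements of $S\cap I$, if any, for each $\min$ or $\max$ constraint. We use
the bound $\sum_{j\le\alpha\nu}\binom{\nu}{j}\le2^{H(\alpha)\nu}$ for
$\alpha\le1/2$, where $H$ is the binary entropy. As $H(0.0015)<0.017$,
the number of signatures is at most
$2^{0.017\nu}\,2^{3pk}(\nu+1)^{2k}\le2^{0.02\nu}$.

\emph{Pasting.} Let $\sigma$ and $\tau$ have the same signature, and let
$A\subseteq I\setminus W$. Their \emph{paste} on $A$ takes $X_i$ from
$\tau$ for $i\in A$, takes all other integer variables from $\sigma$,
and gives each set variable $S$ the value
$(\sigma[S]\setminus A)\cup(\tau[S]\cap A)$. We claim that the paste is
a solution provided that
\begin{equation}\label{eq:card}
|\sigma[S]\cap A|=|\tau[S]\cap A|\quad\text{for every constraint }|S|=V.
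\end{equation}

Set bounds, inclusions and set operations hold element by element, so
they are preserved. No integer variable in an elementary constraint
changes. This deals with the relations on integers and, by
(\ref{eq:card}), with the cardinalities. In $V\in S$, $V=\min(S)$ and
$V=\max(S)$, the value of $V$ is outside $A$ and so stays in $S$. In the
last two, the signature ensures that every new element of $S$ lies between
the least and greatest elements of $\sigma[S]\cap I$.

By condition~1, a pattern on an identity sequence says that
$S\cap I=T\cap I$, together with a condition on $S\setminus I$ and
$T\setminus I$. Both parts are preserved. Any other sequence has all its
values outside $I$, and has values in $U_0$ at its positions in $I$. For a
\roots\ on such a sequence, positions outside $A$ behave as in $\sigma$.
Positions in $A$ behave as in $\tau$, because $\sigma[T]$ and $\tau[T]$
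agree on $U_0$. For a \range, neither $\sigma[T]$ nor $\tau[T]$ meets
$I$, so $T$ keeps the value $\sigma[T]$. Each element of $\sigma[T]$ is
still held at a position of $S$ outside $A$: a marked position if the
element is in $U_0$, and a position outside $I$ if not. Each position in
$\tau[S]\cap A$ holds a value in $\tau[T]\cap U_0\subseteq\sigma[T]$.
This proves the claim.

\emph{Choosing the solutions.} Some signature is shared by at least
$2^{0.97\nu}$ of our solutions. As $H(1/4)<0.82$, each of them is within
Hamming distance $\nu/4$ on $X$ of at most $2^{0.82\nu}$ of them. Let
$M=(\nu+1)^k=2^{o(\nu)}$. We can greedily choose $M+1$ solutions with
this signature, any two of which differ on $X$ in more than $\nu/4$
positions. Any two then differ in at least $\nu/8=p^2/4$ positions of
$I\setminus W$. Blocks with fewer than $p/8$ of these positions contain at
most $p^2/8$ of them in total. So at least $p/16$ blocks contain at least
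$p/8$ each.

\emph{Choosing the positions.} Let $A$ be a uniformly random subset of
$I\setminus W$, and fix two of the chosen solutions. In a block where
they differ in $r\ge1$ positions outside $W$, pasting changes the count
of one of the two values of the block by a shifted binomial variable
with $r$ trials. This change is zero with probability at most
$2^{-r}\binom{r}{\lfloor r/2\rfloor}\le r^{-1/2}$. The blocks are
independent. By condition~3, the paste is therefore a solution with
probability at most $(p/8)^{-p/32}$.

On the other hand, for every $A$, the list of cardinalities in
(\ref{eq:card}) takes at most $M$ values. Two of the $M+1$ solutions thus
satisfy (\ref{eq:card}), and their paste is a solution. There are at
most $M^2$ pairs, so $1\le M^2(p/8)^{-p/32}$. That is,
\[
\frac{p}{32}\log\frac p8\ \le\ 2k\log(\nu+1)\ \le\
\frac{p}{500}\log(2p^2+1),
\]
which is false for large $p$.
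\myqed

\begin{corollary}\label{cor:plain}
Every plain decomposition of \gcc, \opengcc\ or \assign\ has size
$\Omega(\min(m,\sqrt n))$.
\end{corollary}
\myproof
Let $p=\min(\lfloor(m-1)/2\rfloor,\lfloor\sqrt n/2\rfloor)$. At least one
constraint is always needed, so we may assume that $p$ is large. Take
$U=[2p]$. As $n\ge4p^2$, we can choose $I$ to avoid $[2p+1]$ and the
number $n-2p^2$. Set $X_i=2p+1$ outside $I$. For \gcc, set $O_j=p$ for
$j\le2p$, $O_{2p+1}=n-2p^2$, and $O_j=0$ for the other values. For
\opengcc, also set $S=[n]$. For \assign, set $N=p$, $Y_i=i$ on $I$, and
$Y_i=1$ outside $I$. Lemma~\ref{lem:paste} applies in each case.
\myqed

\subsection{Global cardinality}

Picture the occurrences of each value as a row of cells, with the
longest rows first. A \roots\ constraint can count a row, and the
catalog counts them all. However, a \range\ constraint can count a
column. Every cell lies in the first $\lceil\sqrt n\rceil$ rows or the
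first $\lceil\sqrt n\rceil$ columns.

\begin{theorem}\label{thm:gcc}
For $2\le m\le n$, the smallest plain decompositions of \gcc\ and of
\opengcc\ have size $\Theta(\min(m,\sqrt n))$.
\end{theorem}
\myproof
Given the catalog and Corollary~\ref{cor:plain}, we need only a
decomposition of size $O(\sqrt n)$. We treat \opengcc, as \gcc\ is the
case $S=[n]$. Let $K=\lceil\sqrt n\rceil$. With $\uplus$ denoting disjoint
union, we post
\begin{gather*}
L=O^{-1}(\{0,\ldots,K\}),\qquad L\cup H_1\cup\cdots\cup H_K=[m],\\
X^{-1}(L)\cap S=C_1\uplus\cdots\uplus C_K,
\end{gather*}
and, for each $\ell\in[K]$,
\begin{gather*}
X(C_\ell)=O^{-1}(\{\ell,\ldots,K\}),\qquad |X(C_\ell)|=|C_\ell|,\\
|H_\ell|=1,\qquad |X^{-1}(H_\ell)\cap S|\in O(H_\ell).
\end{gather*}
This takes $O(K)$ constraints.

\emph{Soundness.} A value $j\in L$ occurs once in each $C_\ell$ with
$\ell\le O_j$, and nowhere else in $S$. Any other value is the element of
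some $H_\ell$, and its count is checked directly.

\emph{Completeness.} For each $j\in L$, put the $\ell$th occurrence of
$j$ in $S$ into $C_\ell$. At most $n/K\le K$ values lie outside $L$.
Give each its own $H_\ell$, and let the remaining $H_\ell$ be $\{1\}$.
\myqed

When the counts are constants, the same picture gives the optimal size
of each instance. The number $h$ below is the side of the largest square
in the picture, known as its Durfee square.

\begin{theorem}\label{thm:h}
Let $o_1,\ldots,o_m$ be non-negative integers with sum $n$, where
$2\le m\le n$. Let $h$ be the largest number such that at least $h$ of
them are at least $h$. The smallest plain decomposition of the constraint
on $X$ that each $j$ occurs exactly $o_j$ times has size $\Theta(h)$.
\end{theorem}
\myproof
At most $h$ of the counts exceed $h$. So the previous construction works
with $K=h$, taking $L$, the $H_\ell$ and all the expressions in $O$ to be
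constants. For the lower bound, assume that $h$ is large and put
$p=\lfloor h/2\rfloor$. Let $U$ consist of $2p$ values with count at
least $h$. At most $h+n-h^2$ values have a positive count, so at least
$h^2-h\ge2p^2$ elements of $[n]$ are not such values. Choose $I$ among
these. Fix the variables outside $I$ so that just $p$ occurrences of each
value of $U$ are missing, and apply Lemma~\ref{lem:paste}.
\myqed

Plainness cannot be dropped from this lower bound. Let $B_b$ be the set of
$j\in[n]$ such that bit $b$ of $j-1$ is 1, and let $c_1,\ldots,c_n$ list
the values with their required multiplicities. Introduce an auxiliary
sequence $P$ with $\range(P,[n],[n])$. The equations
$X^{-1}(B_b)=P^{-1}(\{q\mid c_q\in B_b\})$ for the lowest
$\lceil\log m\rceil$ bits then say that $X_i=c_{P_i}$ for all $i$. This
has size $O(\log m)$. By contrast, the bounds of
Section~\ref{sec:prop} hold with any number of auxiliary sequences.

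\subsection{Assign and number of values}

To specify \assign, we choose one index for each pair $(X_i,Y_i)$ that
occurs, and count the chosen indices. The difficulty is to check, with
$O(\sqrt n)$ constraints, that no pair has been missed.

A \emph{class} is a maximal set of indices with the same pair
$(X_i,Y_i)$. A \emph{test} is a plain group of constraints on $X$, $Y$,
two sets $J,R\subseteq[n]$ and auxiliary variables, which can be satisfied
only if $R$ meets the class of every index in $J$. For given $X$ and $Y$,
a test \emph{handles} a union of classes $J$ if it can be satisfied
whenever $R$ meets all classes. An $X$-value and a $Y$-value are
\emph{neighbours} in $J$ if they form the pair of some index in $J$.

We can attach a string of $b$ bits to every value by using $b$ set
variables. With $b$ \roots\ constraints, we then obtain at every index
$i$ the string attached to $X_i$, or to $Y_i$. A Boolean circuit can be
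evaluated at all indices at once, with one set operation per gate.

\begin{lemma}\label{lem:test}
For integers $1\le d,e\le n^2$ there are tests of the following sizes.
\begin{enumerate}
\item Size $O(d\log n)$, handling every union of classes $J$ in which
  each $Y$-value has at most $d$ neighbours.
\item Size $O(d\log(2+e/d)+\sqrt e\log n)$, handling every such $J$ that
  also has $|X(J)|\le e$.
\end{enumerate}
The same holds with the roles of $X$ and $Y$ exchanged.
\end{lemma}
\myproof
\emph{A test with labels.} Suppose first that the values in $X(J)$ are
guaranteed to carry distinct labels, which are non-negative integers
below $d2^b$. Each $Y$-value will store the labels of its neighbours in
the Elias--Fano representation \cite{elias}. Its \emph{record} has
$2d$ bits $f_1,\ldots,f_{2d}$ and $2d$ numbers $u_1,\ldots,u_{2d}$ of
$b$ bits each. Slot $q$ of the record \emph{decodes} to
\[
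2^b\cdot|\{q'<q\mid f_{q'}=0\}|+u_q .
\]
Any labels $a_1<\cdots<a_r$ with $r\le d$ can be stored. We put $a_j$ in
slot $q=j+\lfloor a_j/2^b\rfloor$, with $f_q=1$ and $u_q=a_j\bmod2^b$,
and set the other $f_q$ to 0. These slots increase strictly with $j$ and
are below $2d$.

The test posts $J=P_1\uplus\cdots\uplus P_{2d}$ and
$Y(P_q)=Y(P_q\cap R)$ for each $q$. It also requires, for each $q$ and
$i\in P_q$, that slot $q$ of the record of $Y_i$ decodes to the label of
$X_i$. This is checked by one circuit whose inputs are the record, the
label and the $2d$ bits ``$i\in P_q$''. It needs $O(d)$ gates to mark
and count the zeros before slot $q$, $O(db)$ to select $u_q$, and
$O(b+\log n)$ to compare. The size is thus $O(d(b+1)+\log n)$.

If the test is satisfied and $i\in P_q$, some $i'\in P_q\cap R$ has
$Y_{i'}=Y_i$. Then $X_{i'}$ and $X_i$ have the same label, and so are
equal. Conversely, suppose that each $Y$-value has at most $d$
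neighbours. We store their labels, and put each class in $J$ into the
$P_q$ given by its slot. This satisfies the test whenever $R$ meets all
classes. Labelling each value $j$ by $j-1$, with $b=\lceil\log n\rceil$,
proves part~1.

\emph{Shorter labels.} For part~2, the labels are variables, and we
must enforce that they are distinct. Let $g$ be the power of two with
$\sqrt e\le g<2\sqrt e$. A label is a pair $(\alpha,\beta)$ with
$0\le\alpha,\beta<g$, read as the number $g\alpha+\beta<4e$. We post
$J=J_1\cup J_2\cup J_3$ and $X(J_1)\subseteq X(G)$ for a new set $G$ of
indices. For each $\alpha$, we require $Y$ to take at most one value on
the indices in $G$ whose $X$-value has a label with first component
$\alpha$. For each $\beta$, we require $Y$ to be injective on those with
second component $\beta$. This takes $O(g\log n)$ constraints. Two
different indices of $G$ cannot now have the same label, as their
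$Y$-values would be both equal and different. So the labels on $X(J_1)$
are distinct. We apply the test with labels to $J_1$, using the least
$b\ge0$ with $d2^b\ge4e$. We apply part~1, with $g$ in place of $d$, to
$J_2$ with the roles of $X$ and $Y$ exchanged, and to $J_3$ as it stands.
The total size is as claimed.

It remains to see that this handles $J$. While some $Y$-value not yet
chosen has at least $g$ unlabelled neighbours, choose it. In round
$\alpha=0,1,\ldots$, label $g$ of these neighbours
$(\alpha,0),\ldots,(\alpha,g-1)$, and put one index for each of these $g$
pairs into $G$. There are at most $e/g\le g$ rounds. Let $J_1$ contain
the indices in $J$ with a labelled $X$-value, $J_2$ those with a chosen
$Y$-value, and $J_3$ the rest. The remaining labels are arbitrary. The
constraints on $G$ hold. Each $X$-value has at most $g$ neighbours in
$J_2$, and each $Y$-value has fewer than $g$ in $J_3$. So all three tests
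can be satisfied.
\myqed

\begin{theorem}\label{thm:assign}
For $2\le m\le n$, the smallest plain decomposition of \assign, with
$Y_i,N\in[n]$, has size $\Theta(\min(m,\sqrt n))$.
\end{theorem}
\myproof
Again we need only a decomposition of size $O(K)$, where
$K=\lceil\sqrt n\rceil$. We may assume that $n$ is large.

We first force a set $R$ to meet all classes. We do so by covering $[n]$
with set variables and applying a test to each. This is sound for any
cover, so it suffices to describe one cover that the tests handle.
Define the \emph{weight} of $i$ as the larger of the number of
occurrences of $X_i$ in $X$ and that of $Y_i$ in $Y$. Let
$r=\lceil\log\log n\rceil$. Level 0 contains the indices of weight above
$K$. For $j\in[r]$, level $j$ contains those of weight in
$(K/2^j,2K/2^j]$. The remaining indices have weight at most $K/\log n$,
so part~1 of Lemma~\ref{lem:test} handles them with $O(K)$ constraints.

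Split level $j$ into the indices whose weight is attained by $X_i$, and
the others. Both parts are unions of classes. The first uses at most
$e=K2^j$ values of $X$, as each occurs more than $K/2^j$ times. In it,
each $Y$-value has at most $d=\lceil2K/2^j\rceil$ neighbours. For $j=0$
this is because $e\le d$, and for $j\ge1$ it follows from the bound on
the weight. The second part is symmetric. Part~2 of Lemma~\ref{lem:test}
handles all these sets with total size
\[
\sum_{j=0}^{r}O\!\left(\frac{K(j+1)}{2^j}+\sqrt{K2^j}\,\log n\right)=O(K).
\]

We next bound the number of indices in $R$ with each $X$-value. For each
$\ell\in[K]$, we post
\begin{gather*}
|X(C_\ell)|=|C_\ell|,\qquad (N<\ell\ \rightarrow\ |C_\ell|=0),\\
|H_\ell|=1,\qquad |X^{-1}(H_\ell)\cap R|\le N,
\end{gather*}
and we require the sets $C_\ell$ and $X^{-1}(H_\ell)$ to cover $R$. Each
$X$-value then occurs at most $N$ times in $R$. As $R$ meets all
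classes, \assign\ holds. Conversely, if \assign\ holds, let $R$ contain
one index from each class. At most $K$ values occur more than $K$ times
in $R$. Give each its own $H_\ell$, and let the remaining $H_\ell$ be
$\{1\}$. For every other value, put its $\ell$th occurrence in $R$ into
$C_\ell$.
\myqed

\subsection{Symmetric all different}

For the last entry the saving is exponential, and the lower bound does
not need plainness.

\begin{theorem}\label{thm:sym}
For $n\ge2$, \sym\ has a plain decomposition into $2\lceil\log n\rceil$
\roots\ constraints. Every decomposition has interface size at least
$\log_3\lfloor n/2\rfloor$.
\end{theorem}
\myproof
With $B_b$ as above, post $\roots(X,S_b,B_b)$ and $\roots(X,B_b,S_b)$
for each of the lowest $\lceil\log n\rceil$ bits. Together they say that
$i\in B_b$ iff $X_{X_i}\in B_b$. This holds for all $b$ iff $X_{X_i}=i$.

For the lower bound, let $r=\lfloor n/2\rfloor$, and suppose that $a$
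patterns contain variables of $X$ and that $e$ variables are exposed.
Take a solution in which $X$ exchanges $i$ and $i+r$ for each $i\in[r]$.
In each pattern, a variable is selected, present but not selected, or
absent. If $r>3^a+e$, two unexposed variables $X_i$ and $X_\ell$ with
$i,\ell\in[r]$ have the same status in every pattern. Swapping their
values preserves all the constraints. But then $X_i=\ell+r$ whilst
$X_{\ell+r}=\ell\ne i$. Hence $r\le3^a+e\le3^{a+e}$.
\myqed

\section{Conclusion}
\label{sec:concl}

We have determined how far the four long entries in the catalog of
\cite{rr} can be shortened. If their pruning is to be kept, only a
constant factor can be saved using \range, \roots\ and constraints of
bounded arity, whatever auxiliary variables are introduced. If only their
solutions are to be kept, the optimal plain size is
$\Theta(\min(m,\sqrt n))$ for \gcc, \opengcc\ and \assign, and
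$\Theta(\log n)$ for \sym. In particular, once $m$ is much larger than
$\sqrt n$, the length of the counting entries is needed for their
propagation alone.

Two questions remain. We have not found the best constants, and it would
be interesting to know how close to $m$ the bound of
Corollary~\ref{cor:count} can be brought. Also, the hard instances in that
corollary have capacities proportional to $n$. For smaller capacities
$t$ with $n\le mt$ and $t$ a multiple of 4, Theorem~\ref{thm:tucker} gives
$\Omega(\min(m,t))$, and we do not know the true dependence on $t$.

\end{document}
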